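\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\CTLS}{CTL$^{\star}$}
\newcommand{\Exp}{\textsc{ExpTime}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Ec}{\mathsf{E}^{\circlearrowleft}}
\newcommand{\Ac}{\mathsf{A}^{\circlearrowleft}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}

\title{Satisfiability of Cycle-\CTLS{} by Loop Erasure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cycle-\CTLS{} adds to \CTLS{} quantifiers over the paths that revisit their
first world infinitely often. Fontaine, Mogavero, Murano, Perelli and
Sorrentino proved that its satisfiability problem, over possibly infinite
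Kripke structures, is 2\Exp-hard and in 3\Exp, and that it is 2\Exp-complete
for the existential-cycle fragment.

We obtain both upper bounds from one short argument, which in fact places the
whole logic in 2\Exp. It needs no bisimulation, two-way automata or projection.
Satisfiability is reduced directly to a classical question: is there a labeled
tree none of whose branches is accepted by a given B\"uchi word automaton?
\end{abstract}

\section{Introduction}

The usual way to decide satisfiability of a branching-time logic is to unwind
a model into a tree and inspect the branches with word automata. For \CTLS{}
this leads to a 2\Exp{} procedure~\cite{ES84,EJ99}, which is
optimal~\cite{VS85}. Unwinding, however, forgets whether a path comes back to a
world it has already seen.

\emph{Cycle-\CTLS}, introduced by Fontaine, Mogavero, Murano, Perelli and
Sorrentino~\cite{FMMPS16}, can observe such returns. Its quantifiers $\Ec$ and
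$\Ac$ range over the paths that visit their first world infinitely often. The
main technical results of~\cite{FMMPS16}, Theorems~6 and~7, concern
satisfiability: the problem is 2\Exp-hard and in 3\Exp, and it is
2\Exp-complete for the existential-cycle fragment. The proof develops a
cycle-preserving bisimulation and a matching unwinding, and runs two-way
alternating automata on the result. To recognize the origin of a cycle, it
flags that world and removes the flag by a universal projection. This requires
a translation to nondeterministic one-way automata and costs an exponential.
The fragment is treated by a further model property and a second construction.
Whether the whole logic is in 2\Exp{} is left open there.\footnote{All
comparisons refer to the conference paper. We have seen only the abstract of
the journal version~\cite{FMMPS18}, which states no bounds. We know of no
earlier proof of the 2\Exp{} bound for the whole logic.}

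In this paper we give a simpler proof, which yields 2\Exp{} for the whole logic
and hence both upper bounds at once. It rests on two observations. First, a
\emph{required} cycle can be written out in full along one branch of a tree,
with its returns marked. A model is recovered by replacing the marked nodes
with the origin of the cycle. Second, \emph{forbidden} paths and cycles can be
excluded by recording at each node what a B\"uchi automaton may do along a loop
at that node. After erasing loops, only simple loops and simple paths remain to
be checked, and this can be done along single branches. The upper bound imports
only tools that are already used for plain \CTLS: the translation of LTL into
B\"uchi automata, determinization of word automata, and parity games. As
in~\cite{FMMPS16}, the lower bound is that of \CTLS.

Several ingredients come from earlier work. Our models are close to the trees
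with back edges of~\cite{FMMPS16} and to Danecki's cactus models for PDL with
loops~\cite{Dan84}. Summaries of loops by pairs of automaton states are used by
G\"oller, Lohrey and Lutz~\cite{GLL09}. The closest construction is that of
Bednarczyk and Swoboda~\cite[Section~3]{BS26}, who unravel a model one witness
at a time, with the same addresses $xi0^k$ as below, and use such summaries to
reduce arbitrary loops to basic ones. These dynamic logics speak of finite
walks, and the last two papers use two-way automata. Reserving a branch for
each existential formula goes back to Emerson and Sistla~\cite{ES84}, and
summaries with an acceptance bit are familiar from B\"uchi
complementation~\cite{SVW87}. The division of infinite runs into recurrent ones
and descending ones with detours follows Vardi's analysis of two-way
automata~\cite{Var98}. Our contribution is to fold whole infinite witnesses and
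to combine these ideas so that each condition concerns one branch. We do not
assume any result of the works named in this paragraph.

\section{Computation-Tree Logic with Cycle Quantifiers}

We recall the logic and state the two facts about automata that we use.

\subparagraph{Models}
A \emph{Kripke structure} $\K=(W,R,L,w_I)$ has a countable set $W$ of worlds,
an edge relation $R$ in which every world has a successor, a labeling $L$ of
worlds by sets of atomic propositions, and an initial world $w_I$. A
\emph{walk} is a nonempty sequence of worlds that follows $R$, and a
\emph{path} is an infinite walk. A \emph{cycle} is a path whose first world
occurs on it infinitely often. A \emph{loop at $w$}, of length $k\ge0$, is a
finite walk $w_0\dots w_k$ with $w_0=w_k=w$. It is \emph{simple} if
$w_0,\dots,w_{k-1}$ are distinct. Its \emph{rotations} are the loops
$w_j\dots w_{k-1}w_0\dots w_j$ for $0\le j<k$.

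\subparagraph{Syntax}
State formulas $\varphi$ and path formulas $\psi$ are generated from atomic
propositions $a$ by
\begin{align*}
\varphi&::=a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi
 \mid\E\psi\mid\A\psi\mid\Ec\psi\mid\Ac\psi,\\
\psi&::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid\psi\vee\psi
 \mid\mathsf{X}\psi\mid\psi\,\mathsf{U}\,\psi.
\end{align*}
The \emph{existential-cycle fragment} consists of the formulas in which $\Ac$
does not occur once negations are pushed to the atoms. It contains \CTLS.

\subparagraph{Semantics}
The operators of \CTLS{} keep their usual meaning. In addition,
$\K,w\models\Ec\psi$ if some cycle from $w$ satisfies $\psi$, and
$\K,w\models\Ac\psi$ if all of them do. A state formula is \emph{satisfiable}
if it holds at the initial world of some Kripke structure, finite or infinite.

\subparagraph{Automata}
Our B\"uchi automata are nondeterministic word automata with one initial state
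and with acceptance on transitions. These conventions change the number of
states by at most a constant factor.

\begin{fact}[\cite{VW94}]\label{f:ltl}
For an LTL formula $\psi$ over a set $P$ of propositions, one can construct in
time $2^{O(|\psi|+|P|)}$ a B\"uchi automaton with $2^{O(|\psi|)}$ states that
accepts exactly the words over $2^P$ satisfying $\psi$.
\end{fact}

A \emph{branch} of a labeled tree $\tau\colon\{0,\dots,d\}^*\to\Gamma$ is an
infinite word $(\tau(x_0),i_0)(\tau(x_1),i_1)\cdots$ with $x_0=\varepsilon$ and
$x_{t+1}=x_ti_t$.

\begin{fact}\label{f:tree}
Given a B\"uchi automaton $\B$ with $m$ states over $\Gamma\times\{0,\dots,d\}$,
one can decide in time $(|\Gamma|(d+1))^{O(m)}\,2^{O(m^2\log m)}$ whether some
labeled tree has no branch accepted by $\B$.
\end{fact}

This is the standard emptiness test for universal co-B\"uchi tree automata
(see also~\cite{KV05}). One converts $\B$ into a deterministic parity automaton
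with $2^{O(m\log m)}$ states and $O(m)$
priorities~\cite[Theorem~3.10]{Pit07}. The desired trees are then the winning
strategies of a player who chooses labels and aims at rejection, against an
opponent who chooses directions. A parity game of size $N$ with $O(m)$
priorities is solved in time $N^{O(m)}$~\cite{Jur00}.

\section{Model-Theoretic Properties}

We first describe how to fold a tree into a graph. We then show that a formula
is satisfiable exactly when some folded tree carries a certificate for it.

\subparagraph{Folded Trees}
Let $d\ge1$, and let $T$ be the tree of the words over $\{0,\dots,d\}$ that do
not begin with $0$. For $x\in T$ and $1\le i\le d$, the \emph{$i$-th ray of
$x$} is the sequence
\[
x,\ xi,\ xi0,\ xi00,\ \dots,
\]
with positions numbered from $0$. Each node other than the root occurs at a
positive position on exactly one ray, where it follows its parent.

\begin{definition}[Folding]
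Suppose that some nodes of $T$ are \emph{marked}. A position on a ray of $x$ is
a \emph{home position} if it is $0$ or its node is marked. The \emph{folded
ray} is obtained by writing $x$ at all home positions. Its segment from one
home position to the next is a \emph{petal}. The \emph{folded tree} is the
graph on $T$ whose edges are the consecutive pairs of the folded rays. A step
into a home position is a \emph{back edge}, and any other step is a
\emph{forward edge}.
\end{definition}

For example, if $xi0$ is marked and $xi$, $xi00$ are not, the folded ray begins
$x,\,xi,\,x,\,xi00$, and $x,\,xi,\,x$ is a petal. The node $xi0$ stays in the
graph, although it can no longer be reached from the root.

Every node has a successor, since $d\ge 1$. A forward edge leads to a strictly
longer word, and a back edge does not. At most one forward edge enters any
node. Each back edge is the last edge of a petal, whose other edges are forward.

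\begin{lemma}\label{l:shape}
In a folded tree:
\begin{enumerate}
\item[(a)] the simple loops of positive length are exactly the rotations of
petals;
\item[(b)] a path with no repeated node, and no node shorter than its first
one, has only forward edges.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a walk $y_0y_1\dots$ with no node shorter than $y_0$, and suppose that
$(y_j,y_{j+1})$ is its first back edge. A petal ending with this edge gives a
forward walk from $y_{j+1}$ to $y_j$. Incoming forward edges are unique and
$y_{j+1}$ is not shorter than $y_0$, so that walk is a suffix of
$y_0\dots y_j$. Hence the walk $y_0y_1\dots$ contains a whole petal, and so
repeats a node. This proves~(b).

A simple loop of positive length has a back edge. Rotated to begin at a
shortest node, it therefore contains a petal, and by simplicity equals it.
Conversely, petals are simple loops, and so are their rotations.
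\end{proof}

We also use ordinary \emph{loop erasure}. Take a finite or infinite walk on
which each node occurs finitely often. Cut it just after the last occurrence of
its first node, and repeat on the remainder. This divides the walk into blocks
$\rho_0,\rho_1,\dots$, where $\rho_j$ is a loop at some node $y_j$, and
$y_0y_1\dots$ is a walk with no repeated node.

\subparagraph{Certificates}
Fix a state formula $\varphi$ of length $n$. Rewrite $\A$ as $\neg\E\neg$ and
$\Ac$ as $\neg\Ec\neg$. Let $\theta_1,\dots,\theta_d$ be the quantified
subformulas, so that $\theta_i$ is $\E\psi_i$ or $\Ec\psi_i$. Replacing
$\varphi$ by $\E\varphi$ if necessary, we have $d\ge1$. Let $P$ consist of the
$\theta_i$ and the atomic propositions of $\varphi$. By treating outermost
quantified subformulas as propositions, we read $\varphi$ as a Boolean formula
over $P$ and each $\psi_i$ as an LTL formula over $P$.

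Suppose that each vertex $w$ of a graph carries a set $\lambda_w\subseteq P$. A
\emph{witness for $\theta_i$} is a path $w_0w_1\dots$ such that
$\lambda_{w_0}\lambda_{w_1}\dots$ satisfies $\psi_i$, and which is a cycle if
$\theta_i=\Ec\psi_i$. In a Kripke structure where $\lambda$ and $L$ agree on
the atoms of $\varphi$, induction on subformulas shows that every $\lambda_w$
is the set of members of $P$ true at $w$ if and only if
\begin{equation}\label{e:truth}
\theta_i\in\lambda_w\iff\text{some witness for $\theta_i$ starts at $w$}
\qquad\text{for all $i$ and $w$.}
\end{equation}

Take the disjoint union of the automata that Fact~\ref{f:ltl} provides for
$\psi_1,\dots,\psi_d$. Let $Q$ be its set of states and $q_i$ the initial state
for $\psi_i$. Then $|Q|=2^{O(n)}$. An \emph{arc} is a triple in
$Q\times\{0,1\}\times Q$. Let $\Delta_w$ be the set of arcs $(p,b,q)$ given by
the transitions from $p$ to $q$ on the letter $\lambda_w$, where $b=1$ means
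that the transition is accepting. Sets of arcs have the associative and
monotone product
\[
XY=\{(p,\max(b,c),q) : (p,b,r)\in X\text{ and }(r,c,q)\in Y\}.
\]
The empty product is $\{(q,0,q):q\in Q\}$. For a finite walk
$\rho=w_0\dots w_k$, put $\Delta(\rho)=\Delta_{w_0}\cdots\Delta_{w_{k-1}}$.

A state $p_0$ \emph{accepts} a sequence $X_0,X_1,\dots$ of sets of arcs if there
are arcs $(p_t,b_t,p_{t+1})\in X_t$, for $t\ge0$, with $b_t=1$ infinitely
often. Acceptance is unchanged when the sequence is cut into finite blocks and
each block is replaced by its product. It is preserved when the sets are
enlarged. We write $X^\omega$ for $X,X,\dots$, and say that a state accepts a
path $w_0w_1\dots$ if it accepts $\Delta_{w_0},\Delta_{w_1},\dots$. Thus $q_i$
accepts exactly the paths whose labels satisfy $\psi_i$.

A \emph{type} is a triple $(\lambda,S,D)$, where $\lambda\subseteq P$, $S$ is a
set of arcs and $D\subseteq Q$. The set $S$ is meant to contain the effects of
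all loops at a node, and $D$ to consist of states that accept no path from it.
For a node $x$ of type $(\lambda_x,S_x,D_x)$ we put
\[
M_x=S_x\Delta_x,
\]
which describes a loop at $x$ followed by one step.

\begin{definition}[Certificate]
A \emph{certificate} for $\varphi$ marks some nodes of $T$ and gives every node
a type, so that the following hold in the folded tree, for all $x$ and $i$.
\begin{enumerate}
\item[(C1)] The set $\lambda_\varepsilon$ satisfies $\varphi$. Every marked
node on a ray of $x$ has the type of $x$.
\item[(C2)] If $\theta_i\in\lambda_x$, the $i$-th folded ray of $x$ is a
witness for $\theta_i$.
\item[(C3)] Suppose $\theta_i\notin\lambda_x$. If $\theta_i=\E\psi_i$, then
$q_i\in D_x$. If $\theta_i=\Ec\psi_i$, then $q_i$ does not accept $S_x^\omega$.
\item[(C4)] No state in $D_x$ accepts $S_x^\omega$. If $(x,y)$ is an edge,
$p\in D_x$ and $(p,b,q)\in\Delta_x$, then $q\in D_y$.
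\item[(C5)] For every simple loop $y_0\dots y_k$ with $k\ge0$, we have
$M_{y_0}\cdots M_{y_{k-1}}\subseteq S_{y_0}$.
\item[(C6)] For every path $y_0y_1\dots$ of forward edges, no state in
$D_{y_0}$ accepts $M_{y_0},M_{y_1},\dots$.
\end{enumerate}
\end{definition}

\begin{theorem}[Certificates]\label{t:cert}
A Cycle-\CTLS{} state formula is satisfiable if and only if it has a
certificate.
\end{theorem}

\begin{proof}
\emph{From a model to a certificate.}
Let $\K,w_I\models\varphi$. Give each world $w$ its intended type: $\lambda_w$
is the set of members of $P$ true at $w$, $S_w$ is the union of $\Delta(\rho)$
over all loops $\rho$ at $w$, and $D_w$ is the set of states that accept no
path from $w$.

Then $\K$ itself satisfies (C3)--(C6), even with arbitrary loops in (C5) and
arbitrary paths in (C6). To see this, replace each arc taken from a set $S_w$
by a loop at $w$ that produces it. For (C5) this gives a loop at $y_0$
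producing any prescribed arc of the product. For (C6) it shows that a state
accepting $M_{y_0},M_{y_1},\dots$ accepts a path from $y_0$, and so is not in
$D_{y_0}$. It also shows that a state accepting $S_w^\omega$ accepts a cycle
from $w$: infinitely many of the arcs have bit $1$, so infinitely many of the
loops have positive length. Together with~\eqref{e:truth}, this gives (C3) and
the first part of (C4). For the second part, if $q$ accepted a path from $y$,
then $p$ would accept that path preceded by $x$.

For each $w$ and $i$ choose a path $\pi_{w,i}$ from $w$, taking a witness for
$\theta_i$ whenever $\theta_i\in\lambda_w$. Define $h\colon T\to W$ recursively:
$h(\varepsilon)=w_I$, and $h$ maps the $i$-th ray of $x$ onto $\pi_{h(x),i}$,
position by position. Give $x$ the type of $h(x)$. For $i\ge1$ and $k\ge0$,
mark $xi0^k$ exactly when $h(xi0^k)=h(x)$. Then (C1) holds.

The $i$-th folded ray of $x$ is also mapped onto $\pi_{h(x),i}$, and it is a
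cycle whenever $\pi_{h(x),i}$ is one. This gives (C2). It also shows that $h$
maps edges of the folded tree to edges of $\K$. Since $h$ preserves types, the
folded tree inherits (C3)--(C6) from $\K$.

\medskip
\emph{From a certificate to a model.}
Regard the folded tree as a Kripke structure with initial world $\varepsilon$,
in which the atoms true at $x$ are those in $\lambda_x$. We first show that
\begin{equation}\label{e:loops}
\Delta(\rho)\subseteq S_x\qquad\text{for every node $x$ and every loop $\rho$ at $x$.}
\end{equation}
We use induction on the length $\ell$ of $\rho=v_0\dots v_\ell$. The case
$\ell=0$ is (C5) with $k=0$. For $\ell>0$, loop erasure divides
$v_0\dots v_{\ell-1}$ into loops $\rho_0,\dots,\rho_{k-1}$ at distinct nodes
$y_0=x,\dots,y_{k-1}$. Each $\rho_j$ is shorter than $\rho$, and
$y_0\dots y_{k-1}x$ is a simple loop. By induction and (C5),
\[
\Delta(\rho)
=\Delta(\rho_0)\Delta_{y_0}\cdots\Delta(\rho_{k-1})\Delta_{y_{k-1}}
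\subseteq M_{y_0}\cdots M_{y_{k-1}}\subseteq S_x .
\]
This proves~\eqref{e:loops}. Cutting a cycle at the visits to its first node,
we conclude that
\begin{equation}\label{e:cycles}
\text{a state that accepts a cycle from $x$ accepts $S_x^\omega$.}
\end{equation}

By (C1), it suffices to prove~\eqref{e:truth}. One direction is (C2). For the
other, suppose that $\theta_i\notin\lambda_x$ although a witness $v_0v_1\dots$
for $\theta_i$ starts at $x$. If $\theta_i=\Ec\psi_i$, then \eqref{e:cycles}
contradicts (C3). So let $\theta_i=\E\psi_i$, and let $p_0=q_i,p_1,\dots$ be an
accepting run on the witness. Each $p_t$ accepts the suffix $v_tv_{t+1}\dots$,
and $p_t\in D_{v_t}$ by (C3) and (C4).

If some node $v_t$ occurs infinitely often, the suffix from $t$ is a cycle, and
\eqref{e:cycles} contradicts (C4). Otherwise, choose $t$ so that $v_t$ is a
shortest node of the witness. Loop erasure divides the suffix from $t$ into
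loops $\rho_0,\rho_1,\dots$ at nodes $y_0=v_t,y_1,\dots$. By
Lemma~\ref{l:shape}(b), the path $y_0y_1\dots$ has only forward edges. By
\eqref{e:loops}, $\Delta(\rho_j)\Delta_{y_j}\subseteq M_{y_j}$ for every $j$.
Hence $p_t\in D_{y_0}$ accepts $M_{y_0},M_{y_1},\dots$, which contradicts (C6).
\end{proof}

\section{The Decision Problem}

Every violation of (C1)--(C6) can be seen on a single branch of $T$. A word
automaton can therefore guess it, and never has to store a whole type.

\begin{theorem}[Satisfiability]\label{t:sat}
Satisfiability of Cycle-\CTLS{} over possibly infinite Kripke structures is
2\Exp-complete.
\end{theorem}

\begin{proof}
Hardness already holds for \CTLS~\cite{VS85}. For the upper bound, let $\Gamma$
be the set of pairs of a type and a marking bit. A type is described by
$|P|+2|Q|^2+|Q|$ bits, so $|\Gamma|=2^{2^{O(n)}}$. We construct a B\"uchi
automaton $\B$ that accepts some branch of a $\Gamma$-labeled tree exactly when
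the restriction of that tree to $T$ is not a certificate.

The automaton rejects the branches whose first direction is $0$. On the others
it chooses one of the tests below and skips, by non-accepting transitions, to a
guessed node $x$. To \emph{follow a ray} of $x$, it checks that the branch
continues with a nonzero direction and then with zeros, for as long as the test
lasts. The marks tell it which positions are home positions. A test that
succeeds after finitely many steps ends in an accepting sink.

\begin{enumerate}
\item \emph{Conditions on one node.} The first part of (C1), tested at the root
only, concerns a single type. So do (C3), the first part of (C4), and (C5) for
$k=0$. A violation is detected in one transition. These transitions are easy to
compute, since $q$ accepts $S^\omega$ exactly when, in the graph on $Q$ with
arcs $S$, it can reach a loop containing an arc with bit $1$.

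\item \emph{The second part of} (C1). Guess one of the bits describing the type
of $x$, and store its index and value. Follow a ray of $x$ to a marked node
where that bit differs.
\end{enumerate}

These tests succeed only on violations, and they detect every failure of (C1).
In justifying the remaining tests we may therefore assume (C1). Each ray then
carries the same sequence of types as its folded ray.

\begin{enumerate}
\setcounter{enumi}{2}
\item \emph{Condition} (C2). Guess $i$ with $\theta_i\in\lambda_x$ and follow
the $i$-th ray of $x$ forever. Either run on it the automaton for $\neg\psi_i$
from Fact~\ref{f:ltl} or, if $\theta_i=\Ec\psi_i$, guess a point after which no
node is marked and verify this guess.

\item \emph{The second part of} (C4). The edges of the folded tree carry the
same pairs of types as the parent--child pairs of $T$. So guess
$(p,b,q)\in\Delta_x$ with $p\in D_x$, store $q$, and check that $q\notin D_y$
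at the next node $y$.

\item \emph{Condition} (C5) \emph{for $k>0$.} By Lemma~\ref{l:shape}(a), a
violation consists of a petal $y_0\dots y_k$, an index $0\le j<k$, and two arcs
$(r,c,q)$ and $(p,b,r)$ with
\[
(r,c,q)\in M_{y_0}\cdots M_{y_{j-1}},\qquad
(p,\max(b,c),q)\notin S_{y_j},\qquad
(p,b,r)\in M_{y_j}\cdots M_{y_{k-1}}.
\]
Guess and store the two arcs, and follow a ray of $x$ to a guessed home
position. Between this position and the next home position, verify the three
statements in the order written, guessing when $j$ is reached. Membership in a
product is verified by choosing one arc from each factor, while storing the
current state and the largest bit seen. This takes $O(|Q|^4)$ states.

\item \emph{Condition} (C6). By the definition of folding, the forward edges
from a node $u$ lead exactly to
\begin{itemize}
\item the node $u0$, if $u\ne\varepsilon$ and neither $u$ nor $u0$ is marked;
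\item the unmarked nodes that directly follow a home position on a ray of $u$.
\end{itemize}
A forward path thus lies along one branch, and constant memory suffices to move
from one of its nodes to a guessed next one. Start at $y_0=x$ with a state in
$D_x$. At $y_t$, holding the state $p$, choose $(p,b,q)\in M_{y_t}$ by a
transition that is accepting exactly when $b=1$. Then carry $q$ unchanged to
$y_{t+1}$, passing any intermediate nodes by non-accepting transitions. The
accepting runs of this test describe exactly the violations of (C6).
\end{enumerate}

Altogether $\B$ has $2^{O(n)}$ states, and its transition table can be computed
in time $2^{2^{O(n)}}$. By Theorem~\ref{t:cert}, $\varphi$ is satisfiable if and
only if some labeled tree has no branch accepted by $\B$. By
Fact~\ref{f:tree}, this is decidable in time $2^{2^{O(n)}}$.
\end{proof}

Theorem~\ref{t:sat} implies Theorem~6 of~\cite{FMMPS16}. Their Theorem~7
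follows as well, because the existential-cycle fragment lies between \CTLS{}
and the whole logic.

\begin{corollary}
Satisfiability of the existential-cycle fragment over possibly infinite Kripke
structures is 2\Exp-complete.
\end{corollary}

\section{Discussion}

The third exponential in~\cite{FMMPS16} is spent on recognizing the world at
which a cycle began. A certificate makes this unnecessary. The absence of a
cycle from $x$ satisfying $\psi_i$ is certified by the single label $S_x$, and
loop erasure shows that these labels need only be checked around petals. They
are also allowed to be too large, because they serve only to exclude paths,
while all required paths are supplied by the rays. For the same reason the
folded tree does not have to reproduce every path of the original model. A map
into that model preserving edges and types is enough, and no bisimulation is
needed.

The argument concerns unrestricted satisfiability, as do the theorems it
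reproves. Cycle-\CTLS{} lacks the finite-model property~\cite{FMMPS16}, and we
make no claim about satisfiability over finite structures. For progress on the
corresponding question for PDL with loops, see~\cite{BS26}.

\end{document}
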